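# Convexity of the Satisfiable Phase: the Threshold Line and the Tricritical Point of Random (2+p)-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a blend of two satisfiable mixtures of clause lengths is again satisfiable. For uniformly random clauses of bounded length at least two, we prove that the limiting free energy is jointly concave in the clause densities. We deduce that every mixture has a sharp threshold and that the satisfiable phase is convex. In particular, the inverse threshold $1/\alpha_c(p)$ of (2+p)-SAT is convex in $p$. The slope of the threshold line gives the expected backbone of the last satisfiable formula, in the sense of averages over intervals of densities. In this sense the backbone jump is nondecreasing in $p$, and it sets in exactly where the threshold leaves $1/(1-p)$. The proof uses Panchenko's theorem on the Mézard–Parisi formula and makes no assumption on replica symmetry.

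## I. Introduction

Random Boolean formulas pass abruptly from satisfiable to unsatisfiable as clauses are added. The (2+p)-SAT model, in which a fraction $p$ of the clauses have length three and the others length two, connects the continuous transition of 2-SAT with the discontinuous one expected for 3-SAT. Monasson and Zecchina [1] studied it in the replica symmetric approximation and placed a tricritical point between $p=2/5$ and $p=0.416$; see also [2,3]. Below this point, their threshold $\alpha_c(p)$ equals $1/(1-p)$ and the backbone of frozen variables grows continuously. Above it, the threshold is smaller and the backbone jumps.

Achlioptas, Kirousis, Kranakis and Krizanc [4] proved that $\alpha_c(p)=1/(1-p)$ for $p\le2/5$. The threshold of 2-SAT has long been known [5]. For a single clause length $k\ge3$, the threshold has recently been shown to exist [6,7], identified with the onset of positive ground-state energy [7,8], and computed [9].

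In the picture of [1], two things happen at the same value of $p$: the threshold leaves the 2-SAT line, and the order of the transition changes. It is not clear why they should coincide, or why the jump could not shrink or vanish again at larger $p$. Both questions concern the shape of the phase diagram, and they lead to a simpler one, which we have not found in the literature. *Is the satisfiable phase convex in the clause densities?*

We prove that it is. One consequence is that the harmonic mean of the pure thresholds, proposed by Gent and Walsh [10] as an estimate for mixed formulas, is always a lower bound. Another is that both questions above are settled, with the backbone understood in a locally averaged sense.

The closest earlier results concern Gaussian spin glasses. Concavity in the squared inverse temperature was studied by Auffinger and Chen [11]. Chen, Issa and Mourrat [12] proved the corresponding property of the one-site functional for centered Ising spins, and Chen, Ho and Issa [13] proved concavity in the covariance at finite size. For sparse graphs, Salez [14] proved concavity in the degree distribution. That does not answer our question, since a mixture of Poisson laws is not Poisson. Our main external input is Panchenko's Mézard–Parisi lower bound [15].

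Section II defines the model and states the results. Section III proves concavity of the free energy. Section IV passes from zero energy to exact satisfiability, and Section V analyses the threshold line. The variational formula for mixed lengths is derived in the Appendix.

## II. Presentation of the model and of the results

Fix $K\ge3$. A $k$-clause is the OR of $k$ literals drawn independently and uniformly from the $2N$ literals on $N$ variables. Given $a=(a_2,\dots,a_K)\in[0,\infty)^{K-1}$, the formula $F_N(a)$ contains, independently for each $k$, a Poisson number of $k$-clauses with mean $a_kN$. Let $\mathcal E(\sigma)$ count the clauses violated by the assignment $\sigma$, and put
$$V=\min_\sigma\mathcal E(\sigma),\qquad Z=\sum_\sigma e^{-\beta\mathcal E(\sigma)} .$$
We write w.h.p. for "with probability tending to one".

**Theorem 1.** *For $0<\beta<\infty$, the limit $f_\beta(a)=\lim N^{-1}\mathbb E\ln Z$ exists and is concave in $a$. The limit $e(a)=\lim N^{-1}\mathbb EV$ exists and is convex in $a$.*

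Adding a clause raises $V$ by zero or one, so $e$ is nondecreasing and 1-Lipschitz in each $a_k$.

**Theorem 2.** *The set $\mathcal S=\{a:e(a)=0\}$ is compact and convex. If $ta\in\mathcal S$ for some $t>1$, then $F_N(a)$ is satisfiable w.h.p. If $a\notin\mathcal S$, then $V\ge e(a)N/2$ w.h.p.*

Every probability distribution $\pi$ on $\{2,\dots,K\}$ therefore has a sharp threshold $\alpha_c(\pi)=\max\{\alpha:\alpha\pi\in\mathcal S\}$. Its inverse is the gauge function of $\mathcal S$, so **$1/\alpha_c(\pi)$ is convex in $\pi$**. Writing $\alpha_k$ for the threshold of pure $k$-SAT, we obtain
$$\frac1{\alpha_c(\pi)}\le\sum_k\frac{\pi_k}{\alpha_k}. \tag{1}$$

The thresholds are the same with fixed numbers of clauses and distinct variables in each clause. Below the threshold, such a formula embeds w.h.p. in a slightly denser Poisson formula. Above it, the two models can be coupled to differ in $o(N)$ clauses.

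Now take $K=3$ and write $a=(x,\Delta)=((1-p)\alpha,\,p\alpha)$. The threshold line is the graph of the concave nonincreasing function
$$A(\Delta)=\max\{x:(x,\Delta)\in\mathcal S\},\qquad0\le\Delta\le\alpha_3 .$$
We shall see that $A$ is continuous, with $A(0)=1$ and $A(\alpha_3)=0$. Along the line, $p/(1-p)=\Delta/A(\Delta)$, so $p$ increases with $\Delta$.

Let $\Delta_t$ be the largest $\Delta$ with $A(\Delta)=1$, and put $p_t=\Delta_t/(1+\Delta_t)$. Thus $\alpha_c(p)=1/(1-p)$ exactly when $p\le p_t$, and [4] gives $\Delta_t\ge2/3$.

We use two order parameters.

* Start with Poisson$(\Delta N)$ 3-clauses and add 2-clauses one at a time. Then $B_N(\Delta)$ is the fraction of variables that take the same value in all solutions of the last satisfiable formula. It is zero if the 3-clauses alone are unsatisfiable.
* $G_N(x,\Delta)$ is the fraction of variables that take the same value in all ground states of $F_N(x,\Delta)$.

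Functions converge *weakly* if their integrals over every bounded interval converge. Derivatives are one-sided where necessary.

**Theorem 3.** *(a) On $[0,\alpha_3]$, the function $\mathbb EB_N$ converges weakly to*
$$\mathcal B(\Delta)=-2A'(\Delta). \tag{2}$$
*The jump $\mathcal B$ is nondecreasing. It vanishes for $\Delta<\Delta_t$, while for $\Delta>\Delta_t$*
$$\mathcal B(\Delta)\ge\frac{2\,(1-A(\Delta))}{\Delta-\Delta_t}>0 . \tag{3}$$

*(b) Fix $0\le\Delta<\Delta_t$. As a function of $x$, $\mathbb EG_N^2$ converges weakly to $4\,\partial_xe$. For $x=1+\varepsilon$ with $\varepsilon>0$,*
$$\frac{4\,\varepsilon^3}{27(1+\varepsilon)^3}\le e\le\frac{4\,\varepsilon^3}{27(\Delta_t-\Delta)^2},\qquad
\frac{4\,\varepsilon^2}{27(1+\varepsilon)^3}\le\partial_xe\le\frac{\varepsilon^2}{(\Delta_t-\Delta)^2}. \tag{4}$$

## III. Statistical mechanics analysis

### A. The variational formula

Put $\theta=1-e^{-\beta}$. A *trial* $T$ consists of an integer $r\ge1$, numbers $0<\zeta_0<\dots<\zeta_{r-1}<\zeta_r=1$, and a measurable map $h:[0,1]^{r+1}\to[0,1]$. A *cavity literal* is a random variable $y=h(\omega_0,\dots,\omega_r)$ with its own independent uniform coordinates. It represents the probability that a literal is false.

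For a bounded function $X$ of finitely many cavity literals, define
$$X_r=X,\qquad X_j=\frac1{\zeta_j}\ln\mathbb E_{j+1}e^{\zeta_jX_{j+1}},\qquad\mathcal T[X]=X_0, \tag{5}$$
where $\mathbb E_{j+1}$ integrates the coordinate $\omega_{j+1}$ of every literal. The operation $\mathcal T$ is monotone. It is additive on functions of disjoint families of literals.

A *star* is a finite list of clauses attached to one spin. Each clause has a length $k$, a sign $\pm$, and $k-1$ cavity literals. Set
$$W^\pm=\prod_{\text{clauses of sign }\pm}(1-\theta\,y_1\cdots y_{k-1}).$$
Under the law $\mu_a$, the numbers of clauses of length $k$ and of each sign are independent Poisson variables with mean $ka_k/2$. Lengths and signs are held fixed in (5). We regard them, together with the coordinates $\omega_0$, as the data sampled by $\mu_a$. Define
$$\Psi(a)=\mathbb E\,\mathcal T[\ln(W^++W^-)],\qquad\chi_k=\mathbb E\,\mathcal T[\ln(1-\theta y_1\cdots y_k)].$$

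The Appendix deduces from [15] that $f_\beta$ exists and that
$$f_\beta(a)=\inf_T\Big\{\Psi(a)-\sum_k(k-1)a_k\chi_k\Big\}. \tag{6}$$
The second term is linear in $a$. It is therefore enough to prove that $\Psi$ is concave for every trial.

### B. Hyperbolic kernels

Call a measurable kernel $L$ *hyperbolic* if
$$L(u,u')=\varphi(u)\varphi(u')\,[1-G(u,u')],$$
where $\varphi>0$, the kernel $G$ is symmetric and positive semidefinite, and $G(u,u)<1$. The Cauchy–Schwarz inequality gives $|G|<1$, so $L>0$.

The properties below are familiar from the theory of matrices with one positive eigenvalue and of kernels of hyperbolic type [16]. What matters here is that they match the steps of (5).

**Lemma 1.** *Let $L$ be hyperbolic.*

1. *For $0<s<1$, the kernel $L^s$ is hyperbolic, with factor $\varphi^s$.*
2. *Suppose that $u=(v,\omega)$ and that $\varphi$ is bounded in $\omega$ for each $v$. Averaging $L$ over independent, identically distributed $\omega,\omega'$ gives a hyperbolic kernel in $(v,v')$, with factor $\bar\varphi=\mathbb E_\omega\varphi$.*
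3. *$\ln L(u,u')=\ln\varphi(u)+\ln\varphi(u')-\Gamma(u,u')$, with $\Gamma$ positive semidefinite.*

*Proof.* The power series of $1-(1-z)^s$ and of $-\ln(1-z)$ have nonnegative coefficients. Pointwise powers of $G$ are positive semidefinite by Schur's product theorem. This proves the first and third statements.

For the second, the new kernel in place of $G$ is
$$\bar G(v,v')=\frac{\mathbb E_{\omega,\omega'}\,[\varphi(u)G(u,u')\varphi(u')]}{\bar\varphi(v)\,\bar\varphi(v')} .$$
It is positive semidefinite, because a quadratic form in $\bar G$ is the integral of $G$ against the square of a signed measure. Its diagonal is a weighted average of numbers smaller than one. ∎

### C. Concavity in the clause densities

Take two stars $u,u'$ with separate cavity literals. Reverse the signs of $u'$ and attach both stars to the same spin. The partition function of that spin is
$$L_r(u,u')=W^+(u)W^-(u')+W^-(u)W^+(u').$$
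This kernel is hyperbolic. Indeed, $L_r=\varphi(u)\varphi(u')[1-m(u)m(u')]$ with
$$\varphi=\frac{W^++W^-}{\sqrt2},\qquad m=\frac{W^+-W^-}{W^++W^-}\in(-1,1).$$

Apply (5) to $X=\ln L_r$ and put $L_j=e^{\zeta_jX_j}$. Then
$$L_j=\mathbb E_{j+1}\,L_{j+1}^{\,\zeta_j/\zeta_{j+1}} .$$
The exponent lies in $(0,1)$, and the two stars have independent coordinates. By Lemma 1, every $L_j$ is hyperbolic. Hence
$$\zeta_0X_0(u,u')=\ln\varphi_0(u)+\ln\varphi_0(u')-\Gamma(u,u') \tag{7}$$
with $\Gamma$ positive semidefinite.

If the stars have $d$ and $d'$ clauses, then $|X_0|\le\ln2+\beta(d+d')$. The bound $|\ln\varphi|\le1+\beta d$ holds initially and is preserved by each power and each average. So every term of (7), including the diagonal of $\Gamma$, is integrable under the Poisson laws.

Let $\mu=\mu_{a/2}$ and $\mu'=\mu_{a'/2}$. Reversing signs preserves these laws, and independent Poisson lists superpose. Therefore
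$$\Psi\Big(\frac{a+a'}2\Big)=\iint X_0\,d\mu\,d\mu',\qquad\Psi(a)=\iint X_0\,d\mu\,d\mu,\qquad\Psi(a')=\iint X_0\,d\mu'\,d\mu' .$$
When we combine these, the terms in $\ln\varphi_0$ cancel:
$$2\Psi\Big(\frac{a+a'}2\Big)-\Psi(a)-\Psi(a')=\frac1{\zeta_0}\iint\Gamma\,d(\mu-\mu')\,d(\mu-\mu')\ \ge\ 0 .$$
Adding a clause changes $\ln(W^++W^-)$ by at most $\beta$, so $\Psi$ is continuous. It is therefore concave, and by (6) so is $f_\beta$.

Finally, $-\beta V\le\ln Z\le N\ln2-\beta V$. Thus $e=-\lim_{\beta\to\infty}f_\beta/\beta$ exists and is convex. This proves Theorem 1. ∎

## IV. From zero energy to satisfiability

Zero limiting energy still allows $o(N)$ violated clauses. For a single length $k\ge3$, these are removed by the deletion estimates of [7,8], which build on Carenini's comparison of short and long clauses [6]. Their tail exponent $2(k-1)/k$ must exceed one, which excludes 2-clauses. We borrow the strategy of bounding the delay gained by a relaxation. Here, however, the 2-clauses serve as the clock and only the *long* clauses, those of length at least three, are relaxed.

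**Proposition 1.** *Suppose $e(a)=0$. Let $a'$ agree with $a$ except that $0\le a_2'<a_2$. Then $F_N(a')$ is satisfiable w.h.p.*

### A. Repairing the 2-clauses

We first record a replica symmetric bound. Consider pure 2-SAT of density $x>1$, and use the trial $y=\mathbf 1\{\omega_0\le z/x\}$ in (6), with $0<z<1$. Letting $\beta\to\infty$ gives
$$e\ge\mathbb E\min(U,U')-z^2/x,$$
where $U,U'$ are independent Poisson$(z)$ variables. Now $\mathbb E\min(U,U')\ge(1-e^{-z})^2\ge z^2(1-z)$. Choosing $z=\frac23(1-1/x)$ and using monotonicity, we get
$$e(a)\ge\frac4{27}\Big(1-\frac1{a_2}\Big)^3\qquad\text{whenever }a_2>1. \tag{8}$$

In Proposition 1 we therefore have $a_2\le1$. Fix $c$ with $a_2'<c<a_2$, and consider the formula with 2-clause density $c$ and the same long clauses. It has $\mathbb EV=o(N)$.

**Lemma 2.** *W.h.p. some assignment satisfies all the 2-clauses of this formula and violates only $o(N)$ long clauses.*

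*Proof.* Since $c<1$, the 2-clauses have a solution $\sigma^*$ w.h.p. [5]. The first-moment proof of that fact also allows repeated variables.

Let $R(\ell)$ be the set of literals reachable from $\ell$ by the implications of the 2-clauses, including $\ell$ itself. Exploring one literal reveals a Poisson number of new clauses with mean at most $c$. So $|R(\ell)|$ is dominated by the total size of a subcritical Poisson branching process. Let $D_\ell$ count the long clauses that meet a variable of $R(\ell)$. Given the 2-clauses, $D_\ell$ is Poisson with mean $O(|R(\ell)|)$. Hence $\mathbb ED_\ell^2=O(1)$.

Take a ground state $\sigma$. From each 2-clause that it violates, choose a literal true under $\sigma^*$, and call the resulting set $I$. All literals of $R=\bigcup_{\ell\in I}R(\ell)$ are true under $\sigma^*$. Modify $\sigma$ to make them true.

A 2-clause containing the negation of a literal of $R$ has its other literal in $R$. So every 2-clause meeting a variable of $R$ is now satisfied. The other 2-clauses were already satisfied. The number of newly violated long clauses is at most
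$$\sum_{\ell\in I}D_\ell\le V^{1/2}\Big(\sum_\ell D_\ell^2\Big)^{1/2},$$
whose expectation is $o(N)$ by Cauchy–Schwarz. ∎

### B. The fatal clause

Let 2-clauses arrive as a Poisson process $\xi$ of rate one, and let $\tau(\sigma)$ be the first arrival time of a clause violated by $\sigma$. Fix a penalty $P(\sigma)\in[0,\infty]$ independent of $\xi$, and define
$$M(P)=\max\Big\{0,\ \max_\sigma\,[\tau(\sigma)-P(\sigma)]\Big\},\qquad\Omega_s=\{\sigma:\tau(\sigma)-P(\sigma)>s\}.$$
For $0\le s<M$, let $b_s$ be the fraction of the $2N$ literals that are false throughout $\Omega_s$. It is nondecreasing in $s$. A fresh $k$-clause is violated by all of $\Omega_s$ with probability exactly $b_s^k$.

**Lemma 3.** *For every penalty, $Y=\int_0^Mb_s^2\,ds$ satisfies $\mathbb EY^2\le2$.*

*Proof.* Call a point of $\xi$ at time $t$ *fatal* if $M>0$ and every maximiser of $\tau-P$ has $\tau=t$. Almost surely there is at most one fatal point. So there is at most one ordered pair $(z_1,z_2)$ with $z_1$ fatal for $\xi$ and $z_2$ fatal for $\xi-z_1$. The multivariate Mecke formula [17] gives
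$$1\ge\mathbb E\iint\mathbf 1\{z_1\text{ fatal for }\xi+z_1+z_2,\ \ z_2\text{ fatal for }\xi+z_2\}\,dz_1\,dz_2, \tag{9}$$
where $dz$ is the intensity measure of $\xi$.

Fix $\xi$, and take $s\in(0,M)$ different from the finitely many values of $\tau-P$. Put
$$t(s)=s+\min_{\Omega_s}P .$$
Every $\sigma\in\Omega_s$ has $\tau(\sigma)>t(s)$. Insert at time $t(s)$ a clause violated by all of $\Omega_s$. Then $\tau$ becomes $t(s)$ on $\Omega_s$, and the maximum of $\tau-P$ there becomes $s$. Outside $\Omega_s$ the values stay below $s$. The inserted point is therefore fatal. It remains fatal if another point is inserted at a later time.

The map $s\mapsto t(s)$ is strictly increasing and is piecewise a translation. Restrict the integral in (9) to such insertions at times $t(s_1)<t(s_2)$. This gives
$$1\ge\mathbb E\iint_{0<s_1<s_2<M}b_{s_1}^2b_{s_2}^2\,ds_1\,ds_2=\tfrac12\,\mathbb EY^2.\qquad∎$$

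### C. Relaxing the long clauses

Condition on the number and lengths of the long clauses $C_1,\dots,C_n$, and fix $\kappa>0$. Let the penalty $P_j$ charge $\kappa$ for each violated clause among $C_1,\dots,C_j$, and $\infty$ for any other violated long clause. Then $H=M(P_0)$ is the time at which the whole formula becomes unsatisfiable.

To compare $P_{j-1}$ with $P_j$, let $P$ be their common part, with $C_j$ omitted. Define $M$, $\Omega_s$, $b_s$ and $Y$ from $P$. These are independent of $C_j$.

We have $M(P_j)\le\max\{M(P_{j-1}),M-\kappa\}$. For $0\le s<M$, the inequality $M(P_{j-1})\le s$ holds exactly when all of $\Omega_s$ violates $C_j$. Since $C_j$ has at least three literals,
$$\mathbb E_{C_j}\big[M(P_j)-M(P_{j-1})\big]\le\int_0^{(M-\kappa)_+}b_s^3\,ds .$$
For $s\le M-\kappa$, monotonicity of $b$ gives $\kappa b_s^2\le Y$. The right side is thus at most $Y^{3/2}/\sqrt\kappa$. By Lemma 3, its mean is at most $2/\sqrt\kappa$. Summing over $j$ and averaging over the long clauses,
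$$\mathbb E\,[M(P_n)-H]\le\frac{2N}{\sqrt\kappa}\sum_{k\ge3}a_k. \tag{10}$$

For each fixed $\kappa$, Lemma 2 gives $M(P_n)\ge cN-o(N)$ w.h.p. Also $M(P_n)\ge H$. Markov's inequality and (10) yield
$$\limsup_{N\to\infty}\mathbb P(H\le a_2'N)\le\frac{4\sum_{k\ge3}a_k}{(c-a_2')\sqrt\kappa}.$$
Letting $\kappa\to\infty$ proves Proposition 1. ∎

### D. The satisfiable phase

By Theorem 1, $\mathcal S$ is closed and convex. It is bounded because
$$-\beta e(a)\le f_\beta(a)\le\ln2-\theta\sum_k2^{-k}a_k ,$$
where the second inequality is the annealed bound. Shortening every clause to two literals and using [5] shows that $\mathcal S$ contains the simplex $\sum_ka_k\le1$. In particular it contains $v=(1,0,\dots,0)$.

Suppose $ta\in\mathcal S$ with $t>1$. By convexity, $a+(1-1/t)v\in\mathcal S$. Proposition 1 then shows that $F_N(a)$ is satisfiable w.h.p.

The Poisson Poincaré inequality [17] gives $\operatorname{Var}V\le N\sum_ka_k$. Hence $V/N\to e(a)$ in probability, which proves the last assertion of Theorem 2. ∎

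## V. Analysis of the critical region

We now take $K=3$. By (8) and the preceding subsection, $A(0)=1$.

### A. The jump of the backbone

Let $H$ be as in Section IV C, with 3-clause density $\Delta$. Proposition 1 and Theorem 2 give $H/N\to A(\Delta)$ in probability for $\Delta\le\alpha_3$, and $H/N\to0$ for $\Delta>\alpha_3$. The means converge too, because $\mathbb P(H>t)\le2^Ne^{-t/4}$.

Use the penalty $P_0$, so that $\Omega_s$ is the solution set at time $s$. An extra 3-clause reduces $H$ by the length of time during which all of $\Omega_s$ violates it. Differentiating the Poisson law therefore gives
$$\frac d{d\Delta}\frac{\mathbb EH}N=-\,\mathbb E\int_0^Hb_s^3\,ds .$$
On the other hand, a formula alive at time $s$ is killed at rate $b_s^2$, and its backbone fraction is $2b_s$. By the Mecke formula,
$$\mathbb EB_N=\mathbb E\int_0^H2b_s\cdot b_s^2\,ds .$$
We obtain the exact identity
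$$\mathbb EB_N(\Delta)=-2\,\frac d{d\Delta}\frac{\mathbb EH}N. \tag{11}$$

Since $0\le B_N\le1$, the limit of $\mathbb EH/N$ is Lipschitz on $[0,\infty)$. So $A$ is continuous and $A(\alpha_3)=0$. Integrating (11) over an interval proves the weak convergence (2).

Concavity of $A$ makes $\mathcal B$ nondecreasing. For $\Delta<\Delta_t$ the function $A$ is constant, so $\mathcal B=0$. For $\Delta>\Delta_t$, comparing the derivative with the chord from $(\Delta_t,1)$ gives (3). This proves Theorem 3(a). ∎

### B. The second-order side

Put $e_N=\mathbb EV/N$. An added clause raises $V$ exactly when each of its literals is false in every ground state. Therefore
$$\partial_xe_N=\mathbb E(G_N/2)^2,\qquad\partial_\Delta e_N=\mathbb E(G_N/2)^3 .$$
Integrating the first identity gives the weak convergence in Theorem 3(b).

Jensen's inequality gives $\partial_\Delta e_N\ge(\partial_xe_N)^{3/2}$. By Jensen again, the same inequality holds between the averages of these derivatives over any square. The functions $e_N$ are uniformly Lipschitz and converge to $e$, so these averages converge. Shrinking the square gives
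$$\partial_\Delta e\ge(\partial_xe)^{3/2}\qquad\text{almost everywhere.} \tag{12}$$

Take a point $(1+\varepsilon,\Delta)$ with $\Delta<\Delta_t$ at which $e$ is differentiable and (12) holds. Write $g=\partial_xe$ and $D=\Delta_t-\Delta$. The tangent plane lies below $e$, and $e(1,\Delta_t)=0$. Hence
$$0\le e(1+\varepsilon,\Delta)\le\varepsilon g-D\,g^{3/2}.$$
This forces $g\le\varepsilon^2/D^2$. Maximising the right side over $g$ gives $e\le4\varepsilon^3/(27D^2)$.

The bound on $e$ extends to all points by continuity. The bound on $g$ extends by integrating in $x$ and using continuity in $\Delta$.

The lower bound on $e$ is (8). Since $e(1,\Delta)=0$, convexity gives $\partial_xe\ge e/\varepsilon$, which is the remaining inequality in (4). ∎

## VI. Conclusion

The two descriptions of the tricritical point in [1] define the same number $p_t$. Below it, the energy is of order $\varepsilon^3$ and the locally averaged root mean square backbone is of order $\varepsilon$. Above it, the jump is positive and never decreases. Relation (2) plays the role of the Clausius–Clapeyron law for this phase diagram.

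Convexity also transports numerical information along the line. The set $\mathcal S$ contains $(1,2/3)$ by [4], and it contains $(0,64/15)$ because $\alpha_3=4.26678\ldots$ by [9]. The segment joining these points gives
$$\alpha_c(p)\ge\frac{64}{54-39p}\qquad(2/5\le p\le1).$$
Inequality (3) shows that, at the 3-SAT end of the line, the jump is at least $2/(\alpha_3-2/3)>0.55$. As a check, comparing the two energy bounds in (4) at $\Delta=0$ and $\varepsilon\to0$ gives $p_t\le1/2$. This is the value found in [1] with integer fields.

We have not determined $p_t$, nor whether the jump starts from zero there. The convergence of the backbone is proved only after averaging over density intervals, and concavity is claimed only in the limit $N\to\infty$.

## Appendix: The variational formula for mixed lengths

**Lower bound.** We use the following result of Panchenko [15, Theorem 2.1], in the recursive notation of [8].

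Let $\vartheta:\{\pm1\}^K\to\mathbb R$ be a bounded random function whose law is invariant under permutations of its inputs. Form a Hamiltonian from Poisson$(\lambda N)$ independent copies, evaluated at independent uniform indices, with Gibbs weight its exponential. Then $\liminf N^{-1}\mathbb E\ln Z$ is at least the infimum of
$$\mathbb E\,\mathcal T\Big[\ln\sum_{\varsigma=\pm1}\exp\sum_{i\le n_1}\vartheta_i(m_{i,1},\dots,m_{i,K-1},\varsigma)\Big]-\mathbb E\,\mathcal T\Big[\sum_{i\le n_2}\vartheta_i(m_{i,1},\dots,m_{i,K})\Big]. \tag{A1}$$
Here $n_1$ and $n_2$ are Poisson with means $\lambda K$ and $\lambda(K-1)$. The function $e^\vartheta$ is extended to $[-1,1]^K$ so as to be affine in each input. The inputs $m$ are independent copies of $h_0(\omega_1,\dots,\omega_r)\in[-1,1]$, and the infimum is over $r$, $\zeta$ and measurable $h_0$.

The case $a=0$ is trivial. Otherwise take $\lambda=\sum_ka_k$. To sample $\vartheta$, choose a length $k$ with probability $a_k/\lambda$, a uniform $k$-subset of the $K$ inputs, and independent fair signs. Let $\vartheta$ be $-\beta$ times the indicator that this clause is violated. This reproduces our model.

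An input $m$ with sign $J$ gives the cavity literal $y=(1+Jm)/2$, and we encode $J$ in $\omega_0$. In the first term of (A1), the $k$-clauses that use $\varsigma$ have mean number $ka_k$ and produce $\Psi(a)$. Those that do not use $\varsigma$ have mean number $(K-k)a_k$, and by additivity each contributes $\chi_k$. The second term subtracts $\sum_k(K-1)a_k\chi_k$. So (A1) equals the expression in braces in (6).

**Upper bound.** This is the interpolation of Franz–Leone and Panchenko–Talagrand [18], written for several lengths.

Let $(w_\gamma)$ be the Ruelle cascade with parameters $\zeta_0,\dots,\zeta_{r-1}$. Give each cavity literal independent coordinates on the vertices of the cascade tree, and let $y^\gamma$ be its value along the path to the leaf $\gamma$. Then $\mathbb E\ln\sum_\gamma w_\gamma e^{X^\gamma}=\mathbb E\,\mathcal T[X]$ by [19, Theorem 2.9].

Assign to an ordinary literal the indicator that it is false. Weight each pair $(\sigma,\gamma)$ by $w_\gamma$ times a product of independent factors $1-\theta\prod(\text{literal values})$. For $0\le t\le1$ and each $k$, use:

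* Poisson$(tNa_k)$ factors with $k$ ordinary literals;
* Poisson$((1-t)Nka_k)$ factors with one ordinary literal and $k-1$ cavity literals;
* Poisson$(tN(k-1)a_k)$ factors with $k$ cavity literals.

Let $N\phi(t)$ be the expected logarithm of the total weight. Additivity of $\mathcal T$ gives
$$\phi(0)=\Psi(a),\qquad\phi(1)=\frac1N\mathbb E\ln Z+\sum_k(k-1)a_k\chi_k .$$

For $n$ replicas $(\sigma^i,\gamma^i)$, let $Q_n$ be the fraction of literals false in all the $\sigma^i$. Let $R_n$ be the mean of $\prod_iy^{\gamma^i}$ over a fresh cavity literal. Differentiating the Poisson laws and expanding the logarithm,
$$\phi'(t)=-\sum_ka_k\sum_{n\ge1}\frac{\theta^n}n\,\mathbb E\big\langle Q_n^k-kQ_nR_n^{k-1}+(k-1)R_n^k\big\rangle_t\le0 .$$
The sign follows from convexity of $z^k$ on $[0,\infty)$. Thus $\phi(1)\le\phi(0)$ for every trial. Together with the lower bound, this proves (6). ∎
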